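\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}[1]{\mathcal{I}^{#1}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\longthmtitle}[1]{\textit{(#1).}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\Large\bf Near-optimality of double-layered transient frequency control\\
in linearized power networks with random injections}
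\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Double-layered frequency control combines a coordinating layer that only
samples the network with a real-time layer that only sees its own bus. This
paper bounds the effort that such an architecture must give up relative to the
best centralized, continuously updated controller. We consider linearized
networks on a finite horizon, with quadratic effort, unbounded inputs, and
injections driven by noise with independent increments. Targeted buses are
actuated, and their frequencies must stay in a safe interval almost surely.
Although the optimal cost can blow up at the frequency limits, we prove that
its mixed second differences are bounded and decay exponentially with network
distance, uniformly in the noise, the limits, and the number of buses. This
yields a safe double-layered controller whose excess effort is $O(\Delta)$ for
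small sampling periods $\Delta$. On networks of polynomial growth, restricting
the samples to regions adds a term exponentially small in their radius, and
the constants do not depend on network size. The offline design uses the full
model. The order $\Delta$ cannot be improved if untargeted buses act only on
samples taken at predetermined times.
\end{abstract}

\section{Introduction}

Keeping a bus frequency within safe limits requires an immediate reaction to
disturbances. Doing so cheaply requires coordination among buses, which takes
time. Zhang and Cort\'es~\cite{ZC18} reconcile these needs with two layers. A
bottom layer periodically samples a region and allocates control resources,
and a top layer at each targeted bus enforces the limits from local
measurements. They prove safety and stability, and illustrate the savings in
effort by simulation. This leaves open whether the architecture itself is
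economical: how close can it come to a controller that observes the whole
network at every instant? The question is most pressing under random
injections, since the network then changes unpredictably between samples. We
answer it for the linearized model of~\cite{ZC18}.

\textit{Literature review:} The double-layered design is extended to nonlinear
swing dynamics in~\cite{ZC19}. Recent decentralized safety
filters~\cite{DA26,AD26} come with bounds on their distance to a centralized
filter, which minimizes the instantaneous correction rather than the total
effort. The theory of layered control in~\cite{MAD24} names the systematic
treatment of process noise as an open problem, and~\cite{STP26} bounds the
output distance between layers of stochastic systems.

The closest results concern spatial decay. Without constraints, optimal
linear-quadratic gains decay with distance, and their truncations are nearly
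optimal~\cite{BPD02,SLQWA23}. For finite-dimensional constrained programs,
\cite{SAZ22} proves decay of sensitivity under uniform regularity conditions.
These results rest on a Lipschitz dependence of the optimal input on the
state or data. Under white noise and almost sure constraints there is no such
uniform dependence, because the optimal cost is infinite on the boundary of
the safe set~\cite{LL89}. Such problems can be solved by a logarithmic
transformation when noise and control weights are matched~\cite{Fl78,DE26},
but the resulting feedback needs the full state at all times. We know of no
earlier bound on the cost of sampling or localizing the optimal feedback in
this setting.

Our proofs borrow four classical devices: truncated test functions for
variational inequalities~\cite{KS80}, exponential weights~\cite{CT73}, the
exchange of components between two optimal solutions~\cite{To78}, and
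decomposition by freezing the variables of other subsystems~\cite{Co80}.

\textit{Statement of contribution:} We work on a finite horizon with quadratic
effort, unbounded inputs, actuated targeted buses, and noise with independent
increments. The noise need not be small.
(i)~We show that the marginal cost at a bus, however singular in that bus's own
frequency, is Lipschitz in every other state. The Lipschitz constants decay
exponentially with distance and depend only on the horizon and a bound on the
local parameters (Theorem~\ref{thm:structure}).
(ii)~From this we construct a double-layered controller. For all sufficiently
small sampling periods it is safe, and its excess effort is at most linear in
the period and quadratic in the errors of the sampled data
(Theorem~\ref{thm:main}).
(iii)~On networks of polynomial growth, regional samples delayed by one period
suffice, with constants independent of the number of buses
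(Proposition~\ref{prop:regions}).
(iv)~On every network with a targeted bus and an untargeted controlled bus,
there is a noise for which the linear order is optimal if the latter bus acts
only on samples taken at predetermined times (Theorem~\ref{thm:lower}).
These results concern the information needed online. Our design uses the
centralized value function, and we do not bound the work of computing it
offline.

\section{Preliminaries}

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm and its induced
matrix norm, and $e_k$ for the $k$th unit vector. The symbols
$\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the $L^2$ inner product and norm
over the time interval under discussion. They involve no expectation, which is
always written as $\EE$. The projection of $u$ onto $[-v,v]$ is $\sat(u;v)$.
We often use the Schur test: a matrix whose absolute row and column sums are
at most $L$ has norm at most $L$.

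\emph{Algebraic graph theory:} The network is a connected undirected graph
with bus set $\mathcal I=\{1,\dots,n\}$. We orient each line arbitrarily and
let $D$ be the line-by-bus incidence matrix. The distance between two buses is
the number of lines on a shortest path joining them.

\section{Problem statement}

\subsection{Power network model}

Let $f$ and $\omega$ collect the deviations of line flows and bus frequencies
from an operating point. On a fixed horizon $[0,T]$, consider
\begin{subequations}\label{eq:model}
\begin{align}
 df&=Y_bD\omega\,dt,\\
 M\,d\omega&=(-E\omega-D^{\top}f+p(t)+q+\alpha)\,dt+dN^\omega,\\
 dq&=-\Lambda q\,dt+dN^q .
\end{align}
\end{subequations}
The susceptance, inertia and damping matrices $Y_b,M,E$ are diagonal and
positive definite, and $\Lambda$ is diagonal and nonnegative. The schedule
$p\in L^2$ is deterministic and known at design time. The unscheduled
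injection $q$ is part of the state. The input $\alpha$ is supported on the
controlled buses $\II u$, and its effort is
$\EE\int_0^T\sum_i c_i\alpha_i^2\,dt$ with $c_i>0$. Each targeted bus
$i\in\II\omega\subseteq\II u$ has a bounded safe interval
$[\underline\omega_i,\bar\omega_i]$ with $0$ in its interior.

\begin{assumption}\longthmtitle{Random injections}\label{as:noise}
The process $(N^\omega,N^q)$ starts at zero, is right-continuous with left
limits, and has independent, centered, square-integrable increments. For each
$i\in\II\omega$, $N^\omega_i$ is $\sigma_i\ge0$ times a standard Brownian
motion.
\end{assumption}

The noise may be arbitrarily correlated across buses. The model includes white
noise, Ornstein--Uhlenbeck loads, and load steps at Poisson times, whose mean
can be moved into $p$.

To normalize the effort, put $c_i=1$ for $i\notin\II u$ and replace $\omega_i$
by $\sqrt{c_i}M_i\omega_i$ and $\alpha_i$ by $a_i=\sqrt{c_i}\alpha_i$. Keeping
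the names $p$ and $\sigma_i$ for the rescaled data, we obtain
\begin{equation}\label{eq:sys}
 dX=(AX+p+a)\,dt+dN,\qquad J(a)=\EE\|a\|^2 .
\end{equation}
Let $S\subseteq U$ be the frequency coordinates of the targeted and controlled
buses, so that $a$ is supported on $U$. Let $\Pi$ be the coordinate projection
onto $S$. Attach each coordinate to its bus, and each flow to the positive end
of its line. Let $d(k,l)$ be the distance between the buses of coordinates $k$
and $l$. Then
\begin{equation}\label{eq:A}
 A_{kl}=0\ \text{ if } d(k,l)>1,\qquad
 A_{kl}=0\ \text{ if } k,l\in S \text{ and } k\ne l .
\end{equation}
Our upper bounds use no other structure of $A$. Let $L$ bound the absolute row
and column sums of $A$. \emph{Throughout, $C$ denotes a positive constant that
depends only on $L$ and $T$ and may change from line to line.}

It is convenient to describe a control by its \emph{net input}
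$\zeta=a+\Pi(AX+p)$. With $A^0=(I-\Pi)A$,
\begin{equation}\label{eq:net}
 dX=\big(A^0X+(I-\Pi)p+\zeta\big)dt+dN,\qquad\text{so that}\qquad
 dX_i=\zeta_i\,dt+dN_i\quad(i\in S).
\end{equation}
The correspondence between $a$ and $\zeta$ is causal, affine and invertible,
and it preserves square integrability.

\subsection{Control requirements}

Let $(\FF_t)$ be the completed filtration of $N$. A control on $[s,T]$ is
\emph{safe from $x$} if it is progressively measurable with respect to the
increments of $N$ after $s$, has $\EE\|a\|^2<\infty$, and almost surely keeps
every $X_i$, $i\in S$, in its rescaled safe interval at all times when
$X(s)=x$. The \emph{value function} is
\[
 V(s,x)=\inf\{\EE\|a\|^2 : a\text{ is safe from }x\text{ on }[s,T]\}.
\]
Let $\XX$ be the product of the following intervals $\XX_k$. For $k\notin S$,
$\XX_k=\mathbb R$. For $k\in S$, $\XX_k$ is the open safe interval if
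$\sigma_k>0$ and the closed one if $\sigma_k=0$. Note that $V(T,\cdot)$ is
zero on the closure of $\XX$ and infinite elsewhere.

\begin{lemma}\longthmtitle{Basic properties of the centralized optimum}
\label{lem:basic}
For $s<T$, $V(s,\cdot)$ is convex, lower semicontinuous, and finite exactly on
$\XX$. For $x\in\XX$ there is a unique optimal control $a^*$. With $X^*$ its
trajectory,
\begin{align}
 \EE\ip{a^*}{a-a^*}&\ge0 &&\text{for every $a$ safe from $x$},\label{eq:vi}\\
 V(s,x)&\ge\EE\Big[\int_s^{s'}|a^*|^2dt+V(s',X^*(s'))\Big]
 &&\text{for } s\le s'\le T.\label{eq:dp}
\end{align}
\end{lemma}
\begin{proof}
The pairs $(x,a)$ with $a$ safe from $x$ form a closed convex, hence weakly
closed, subset of a Hilbert space. This gives convexity, lower semicontinuity,
existence, uniqueness and~\eqref{eq:vi}. If we condition on the noise up to
$s'$, the remainder of $a^*$ is almost surely safe from $X^*(s')$, and the law
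of the later increments is unchanged. This gives~\eqref{eq:dp}.

By~\eqref{eq:net}, finiteness can be checked separately for each $i\in S$. If
$\sigma_i=0$, take $\zeta_i=0$. If $\sigma_i>0$, let $\psi$ be the positive
half-wave of a sine that vanishes at the ends of the safe interval, and take
$\zeta_i=\sigma_i^2(\psi'/\psi)(X_i)$. By It\^o's formula, $-\log\psi(X_i)$
has drift equal to a constant minus $\zeta_i^2/(2\sigma_i^2)$. Stopping near
the ends shows that, from an interior point, they are never reached and
$\EE\|\zeta_i\|^2<\infty$. No control is safe from an end point. Indeed, a
Brownian motion with square-integrable drift has a law absolutely continuous
with respect to the driftless one~\cite[Ch.~7]{LS01}, so it leaves the
interval at once.
\end{proof}

Fix $x_0\in\XX$ and let $J^*=V(0,x_0)$. This is the least effort of any safe
causal controller with instantaneous access to the whole network. Fix also
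deterministic sampling times $0=t_0<\dots<t_K=T$, and let
$\Delta=\max_j(t_{j+1}-t_j)$. We seek a controller with three properties.
\begin{enumerate}
\item \emph{Frequency invariance:} it is safe from $x_0$.
\item \emph{Double-layered information:} remote data reach a bus only at the
 sampling times. In between, an untargeted bus holds its input constant. A
 targeted bus $i$ measures only $X_i$ and $[AX+p]_i$, which are determined by
 its own frequency, injection and aggregate line flow. The top layer
 of~\cite{ZC18} uses the same measurements.
\item \emph{Economic cooperation:} its effort is close to $J^*$.
\end{enumerate}

\section{Structure of the centralized optimum}

By Lemma~\ref{lem:basic}, $V(s,x)\to\infty$ as a targeted frequency with
$\sigma_i>0$ approaches its limit. This section shows that the singularity
does not enter the interaction between buses. We fix $s<T$ and work on
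$[s,T]$.

\subsection{Sensitivity of optimal trajectories}

A \emph{variation} is an absolutely continuous path $\xi$ whose input
$b^\xi=\dot\xi-A\xi$ is square integrable and supported on $U$. The difference
of two trajectories of~\eqref{eq:sys} under the same noise is a variation. Its
\emph{source} at coordinate $k$ is the path $\xi_k$ if $k\in S$, and the pair
$(\xi_k(s),b^\xi_k)$ if $k\notin S$. Sources at different coordinates can be
chosen independently. They determine the variation linearly and causally,
because $z^\xi=(I-\Pi)\xi$ solves
\begin{equation}\label{eq:z}
 \dot z^\xi=A^0z^\xi+A^0\Pi\xi+(I-\Pi)b^\xi .
\end{equation}

Given $\rho\in[1/2,1)$, a \emph{weight} is a positive diagonal matrix $w$ with
$w_k/w_l\le\rho^{-d(k,l)}$ for all $k,l$. Its inverse is also a weight.
By~\eqref{eq:A} and the Schur test,
\begin{equation}\label{eq:wA}
 |wAw^{-1}|\le2L,\qquad |wAw^{-1}-A|\le L(\rho^{-1}-1).
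\end{equation}
We measure the sources of a variation by
\[
 [\xi]_w^2=\sup_t|w\Pi\xi(t)|^2+\|w(I-\Pi)b^\xi\|^2+|wz^\xi(s)|^2 .
\]
This quantity omits the inputs at targeted buses, which are the ones that can
be singular. Gr\"onwall's inequality applied to~\eqref{eq:z} gives
\begin{equation}\label{eq:gron}
 \sup_t|w\xi(t)|+\|w\dot z^\xi\|\le C[\xi]_w .
\end{equation}

\begin{lemma}\longthmtitle{Optimal trajectories are Lipschitz in the initial
state}\label{lem:sens}
There is $\rho\in[1/2,1)$, depending only on $L$ and $T$, such that the
optimal trajectories $X,X'$ from any $x,x'\in\XX$ satisfy, for every weight
$w$,
\[
 \EE\,[X'-X]_w^2\le C\,|w(x'-x)|^2 .
\]
\end{lemma}
\begin{proof}
Let $a,a'$ be the optimal controls and $\xi=X'-X$. Let $\kappa$ be the
variation with sources
\[
 \kappa_i(t)=\sat\big(\xi_i(t);|\xi_i(s)|\big)\quad(i\in S),\qquad
 \kappa_k(s)=\xi_k(s),\ \ b^\kappa_k=0\quad(k\notin S).
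\]
Then $[\kappa]_w\le|w(x'-x)|$, and $\eta=\xi-\kappa$ starts at zero. For
$i\in S$, $\eta_i$ lies between $0$ and $\xi_i$. Moreover, at each time either
$\eta_i=0$ or $\kappa_i=\pm|\xi_i(s)|$, so
\begin{equation}\label{eq:disjoint}
 \dot\kappa_i\,\dot\eta_i=0\quad\text{almost everywhere}\qquad(i\in S).
\end{equation}

Put $u=\dot\eta-A^0\eta$, and let $\chi$ be the variation that solves
$\dot\chi=A^0\chi+w^2u$ with $\chi(s)=0$. Then $\chi_i=w_i^2\eta_i$ for
$i\in S$. For $0<\lambda\le\min_kw_k^{-2}$, each targeted coordinate of
$X+\lambda\chi$ and of $X'-\lambda\chi$ lies between $X_i$ and $X_i'$. Hence
$a+\lambda b^\chi$ is safe from $x$, and $a'-\lambda b^\chi$ is safe from
$x'$. Adding the two instances of~\eqref{eq:vi} gives
\begin{equation}\label{eq:test}
 \EE\ip{b^\eta}{b^\chi}\le-\EE\ip{b^\kappa}{b^\chi}.
\end{equation}
We estimate both sides pathwise.

For the left side, let $\TT_A$ be the map from net input to input at zero
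initial state. This map and its inverse are
\begin{equation}\label{eq:T}
 (\TT_Au)(t)=u(t)-\Pi A\!\int_s^t\! e^{A^0(t-r)}u(r)\,dr,\qquad
 (\TT_A^{-1}b)(t)=b(t)+\Pi A\!\int_s^t\! e^{A(t-r)}b(r)\,dr .
\end{equation}
For matrices of norm at most $2L$, both have $L^2$ operator norm at most $C$,
and $A\mapsto\TT_A$ is $C$-Lipschitz. Since $w$ commutes with $\Pi$,
\eqref{eq:wA} yields
\[
 \ip{b^\eta}{b^\chi}
 =\ip{\TT_{wAw^{-1}}(wu)}{\TT_{w^{-1}Aw}(wu)}
 \ge\|\TT_A(wu)\|^2-C(\rho^{-1}-1)\|wu\|^2 .
\]
We fix $\rho$ so close to $1$ that the last expression is at least
$\|wu\|^2/C$.

For the right side, note that $b^\kappa=\Pi\dot\kappa-\Pi A\kappa$ and
$\Pi b^\chi=w^2\Pi\dot\eta-\Pi A\chi$. The product of the two derivatives
vanishes by~\eqref{eq:disjoint}. Integrating the other term in $\dot\kappa$ by
parts gives
\[
 \ip{b^\kappa}{b^\chi}=-\kappa(T)^{\top}\Pi A\chi(T)
 +\ip{\Pi\kappa}{A\dot\chi}-\ip{\Pi A\kappa}{b^\chi}.
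\]
The path $w^{-1}\chi$ solves a linear equation with matrix $w^{-1}A^0w$ and
forcing $wu$. Therefore $\sup_t|w^{-1}\chi|$, $\|w^{-1}\dot\chi\|$ and
$\|w^{-1}b^\chi\|$ are all at most $C\|wu\|$. With~\eqref{eq:gron}, this shows
that $|\ip{b^\kappa}{b^\chi}|\le C|w(x'-x)|\,\|wu\|$.

Now~\eqref{eq:test} gives $\EE\|wu\|^2\le C|w(x'-x)|^2$. The claim follows
from $[\xi]_w\le[\kappa]_w+[\eta]_w$ and $[\eta]_w\le C\|wu\|$.
\end{proof}

From now on, $\rho$ is the constant of Lemma~\ref{lem:sens}.

\subsection{Coupling between buses in the value function}

For a coordinate $k$, the \emph{slice} of $V$ through $x$ is the function of
one variable
\[
 V_k^{s,x}(y)=V\big(s,\,x+(y-x_k)e_k\big).
\]

\begin{theorem}\longthmtitle{Bounded and exponentially decaying coupling}
\label{thm:structure}
Under Assumption~\ref{as:noise}, the following hold for all $s<T$ and
$x,x'\in\XX$.
\begin{enumerate}
\item For every coordinate $k$, the difference $V_k^{s,x}-V_k^{s,x'}$ is
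 Lipschitz on $\XX_k$ with constant
 \[
  C\sum_{l\ne k}\rho^{d(k,l)}|x_l-x_l'| .
 \]
\item $V(s,\cdot)$ is differentiable in the coordinates outside $S$. For
 $k\notin S$,
 \[
  |\partial_kV(s,x)-\partial_kV(s,x')|\le C\sum_l\rho^{d(k,l)}|x_l-x_l'|,
 \]
 and $\sum_{k\notin S}\partial_kV(s,x)^2\le CV(s,x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We omit the argument $s$ of $V$. Fix $k\ne l$ and a rectangle in $\XX$ with
opposite corners $x$ and $x+\beta e_k+\gamma e_l$. Its mixed difference is
\[
 \mathcal M=V(x+\beta e_k)+V(x+\gamma e_l)-V(x)-V(x+\beta e_k+\gamma e_l).
\]
For~(i) it suffices to prove
\begin{equation}\label{eq:mixed}
 |\mathcal M|\le C\rho^{d(k,l)}|\beta\gamma| ,
\end{equation}
because $\XX$ is a product and the coordinates $l\neq k$ can be changed one at
a time.

\emph{Step 1: exchange.} Let $X,X'$ be optimal from the two opposite corners,
let $a$ be the control of $X$, and put $\xi=X'-X$. Partition the coordinates
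into $P_1\ni k$ and $P_2\ni l$ so that $d(\cdot,k)\le d(\cdot,l)$ on $P_1$ and
$d(\cdot,l)\le d(\cdot,k)$ on $P_2$. Write $\xi=\phi+\psi$, where $\phi$ has
the sources of $\xi$ on $P_1$ and zero sources on $P_2$. The trajectories
$X+\phi$ and $X+\psi$ start at the other two corners. Each of their targeted
coordinates coincides with that of $X$ or of $X'$, so both are safe. Hence
\begin{equation}\label{eq:swap}
 \mathcal M\le\EE\big[\|a+b^\phi\|^2+\|a+b^\psi\|^2-\|a\|^2
 -\|a+b^\phi+b^\psi\|^2\big]=-2\,\EE\ip{b^\phi}{b^\psi}.
\end{equation}

\emph{Step 2: the cross term.} At a coordinate outside $S$, one of $b^\phi$
and $b^\psi$ vanishes. At $i\in S\cap P_1$ we have $\psi_i=0$, so the second
property in~\eqref{eq:A} gives $b_i^\psi=-[Az^\psi]_i$. Integration by parts
then yields
\[
 \int_s^Tb_i^\phi b_i^\psi\,dt=-\Big[\phi_i\,[Az^\psi]_i\Big]_s^T
 +\int_s^T\Big(\phi_i\,[A\dot z^\psi]_i+[A\phi]_i\,[Az^\psi]_i\Big)dt .
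\]
The same identity with $\phi$ and $\psi$ interchanged holds on $S\cap P_2$. No
derivative of a targeted frequency remains.

Consider the weights $w'_i=\rho^{-d(i,k)}$, $w''_i=\rho^{-d(i,l)}$ and
$w_i=\min\{w_i',w_i''\}$. The triangle inequality gives
$1\le\rho^{d(k,l)}w_i'w_i''$. Insert this factor in each term and sum over
$i$. By the Cauchy--Schwarz inequality, \eqref{eq:wA} and~\eqref{eq:gron},
\[
 |\ip{b^\phi}{b^\psi}|\le C\rho^{d(k,l)}[\phi]_{w'}[\psi]_{w''}
 \le C\rho^{d(k,l)}[\xi]_w^2 .
\]
The last step uses $w=w'$ on $P_1$ and $w=w''$ on $P_2$. Since $w_k=w_l=1$,
Lemma~\ref{lem:sens} and~\eqref{eq:swap} give
$\mathcal M\le C\rho^{d(k,l)}(\beta^2+\gamma^2)$. Starting from the other
diagonal of the rectangle gives the same bound for $-\mathcal M$.

\emph{Step 3: subdivision.} We may assume $|\beta|\ge|\gamma|>0$. Cut the
longer side into $\lceil|\beta/\gamma|\rceil\le2|\beta/\gamma|$ equal parts.
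The mixed differences of the resulting rectangles add up to $\mathcal M$, and
each is at most $2C\rho^{d(k,l)}\gamma^2$ in absolute value. This
proves~\eqref{eq:mixed}.

\emph{Step 4: coordinates outside $S$.} Let $\Pi v=0$, and let $\theta$ be the
variation with initial value $v$ whose other sources vanish. Then
$\|b^\theta\|\le C|v|$, and $a\pm b^\theta$ is safe from $x\pm v$. Thus
\[
 0\le V(x+v)+V(x-v)-2V(x)\le C|v|^2 .
\]
A convex function with this property has a $C$-Lipschitz gradient in the
directions $v$. Together with~(i), this gives the first inequality in~(ii).
The second holds because a nonnegative function $F$ on a Euclidean space with
$C$-Lipschitz gradient satisfies $|\nabla F|^2\le2CF$.
\end{proof}

For $s=T$ the theorem holds trivially on the closure of $\XX$.

\begin{remark}\longthmtitle{Why two layers suffice}
Where $V$ is smooth, dynamic programming prescribes the input
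$a_k=-\partial_kV/2$. By Theorem~\ref{thm:structure}, this expression can
depend steeply on only one variable, the frequency at bus $k$ itself. That
variable is measured locally, and old or approximate values of all the others
cause a proportionally small error. The next section makes this precise
without assuming that $V$ is smooth.
\end{remark}

\section{Double-layered controller}

\subsection{Bottom layer design via slices of the value function}

At time $t_j$, the bottom layer has an estimate $\hat x^k\in\XX$ of $X(t_j)$
for each $k\in U$. These estimates may be any $\FF_{t_j}$-measurable
square-integrable random vectors, and they may differ between buses. Exact
global sampling is the case $\hat x^k=X(t_j)$. An untargeted bus receives the
constant input
\begin{equation}\label{eq:bottom}
 a_k(t)=-\tfrac12\,\partial_kV(t_{j+1},\hat x^k),\qquad
 t\in[t_j,t_{j+1}),\quad k\in U\setminus S .
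\end{equation}
A targeted bus $i\in S$ receives the convex function of one variable
$W_i=V_i^{t_{j+1},\hat x^i}$, which prices its frequency at the end of the
period.

\subsection{Top layer design through a scalar problem}

On $[t_j,t_{j+1}]$, each targeted bus freezes the term $[AX]_i$ at its locally
measured initial value and solves
\begin{equation}\label{eq:top}
\begin{aligned}
 \min_{\zeta_i}\quad&\EE\Big[\int_{t_j}^{t_{j+1}}
 \big(\zeta_i(t)-[AX(t_j)+p(t)]_i\big)^2dt+W_i(X_i(t_{j+1}))\Big]\\
 \text{s.t.}\quad&dX_i=\zeta_i\,dt+dN_i,\qquad
 X_i\text{ stays in its safe interval almost surely.}
\end{aligned}
\end{equation}
The data available at $t_j$ are treated as constants, and $\zeta_i$ is adapted
to the increments of $N_i$ after $t_j$. The bus applies
\begin{equation}\label{eq:apply}
 a_i(t)=\zeta_i(t)-[AX(t)+p(t)]_i .
\end{equation}
By~\eqref{eq:net}, its frequency then obeys exactly the equation
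in~\eqref{eq:top}, whatever the other buses do. The bus recovers the
increments of $N_i$ from $X_i$ and its own past $\zeta_i$, so
requirement~(ii) is met. We mark closed-loop quantities by a superscript
$\circ$.

\subsection{Closed-loop frequency invariance and effort analysis}

Define
\[
 \Gamma=\max_k\sum_l\rho^{d(k,l)},\qquad \nu=\EE|N(T)|^2,\qquad
 Q=J^*+|x_0|^2+\int_0^T|p|^2dt+\nu .
\]
Thus $\Gamma\ge1$ is a distance-discounted count of coordinates, $\nu$ is the
total noise variance, and $Q$ is the size of the problem data. The variances
$\nu_j=\EE|N(t_{j+1})-N(t_j)|^2$ add up to $\nu$. We measure the errors of the
bottom layer by
\[
 \varepsilon_j^2=\sum_{k\in U}\Big(\sum_l\rho^{d(k,l)}
 |\hat x_l^k-X^\circ_l(t_j)|\Big)^2,\qquad
 \mathcal E=\sum_{j=0}^{K-1}(t_{j+1}-t_j)\,\EE\varepsilon_j^2 .
\]

\begin{theorem}\longthmtitle{Double-layered control with safety and effort
guarantees}\label{thm:main}
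There is $\Delta_0>0$, depending only on $L$ and $T$, with the following
property. Let Assumption~\ref{as:noise} hold, $x_0\in\XX$, and
$\Gamma\Delta\le\Delta_0$. Then the
controller~\eqref{eq:bottom}--\eqref{eq:apply} is well defined and safe, and
\begin{equation}\label{eq:main}
 0\le J(a^\circ)-J^*\le
 C\big(\Gamma^2\Delta\,\nu+\Gamma^2\Delta^2Q+\mathcal E\big).
\end{equation}
\end{theorem}
\begin{proof}
In Steps 1--4 we fix a period $[s,s']=[t_j,t_{j+1}]$ of length $h$ and
condition on $\FF_s$. The state $x=X^\circ(s)$, assumed inductively to lie in
$\XX$, and the estimates are then constants. Norms are taken over $[s,s']$,
and $V$ stands for $V(s',\cdot)$. Let $a,\zeta,X$ be the centralized optimum
from $(s,x)$, restricted to this period, and let $y=X(s')$.

\emph{Step 1: the scalar problems.} We have $\EE V(y)<\infty$
by~\eqref{eq:dp}. Compare the slices through $y$ and $\hat x^i$ using
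Theorem~\ref{thm:structure}(i). Since $V\ge0$,
\[
 W_i(y_i)\le V(\hat x^i)+V(y)+C\Gamma|y-\hat x^i|^2 .
\]
Hence~\eqref{eq:top} has a finite value if $\zeta_i$ may depend causally on
all components of the noise. In this larger class its objective is strongly
convex and lower semicontinuous, so there is a unique minimizer
$\zeta^\circ_i$.

Take the conditional expectation of $\zeta_i^\circ$ given the increments of
$N_i$ on $[s,s']$. By independence of increments, the result is adapted to
them. By convexity, it is feasible and no more expensive. It therefore equals
$\zeta_i^\circ$, which thus solves~\eqref{eq:top} as stated. Being the unique
minimizer, it depends measurably on $x$ and $\hat x^i$. The closed loop is
safe on the period. Moreover, $y^\circ=X^\circ(s')$ lies in the domain of $V$
almost surely, because each $W_i(y_i^\circ)$ is finite.

Put $\delta=\zeta-\zeta^\circ$, $\xi=X-X^\circ$ and $v=\xi(s')=y-y^\circ$. As
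$\dot\xi=A^0\xi+\delta$ and $\xi(s)=0$,
\begin{equation}\label{eq:xi}
 \sup_t|\xi(t)|\le C\sqrt h\,\|\delta\|,\qquad\|\xi\|\le Ch\|\delta\| .
\end{equation}
Let $\hat a=\zeta^\circ-\Pi(Ax+p)=a^\circ+\Pi A(X^\circ-x)$, and set
\[
 H=\sum_{i\in S}\big(W_i(y_i)-W_i(y_i^\circ)\big)
 +\sum_{k\in U\setminus S}\partial_kV(\hat x^k)\int_s^{s'}\delta_k\,dt .
\]
Then
\begin{equation}\label{eq:localopt}
 \EE\big[2\ip{\hat a}{\delta}+H\big]\ge0 .
\end{equation}
Indeed, the terms with $k\in U\setminus S$ cancel by~\eqref{eq:bottom}. For
$i\in S$, compare $\zeta_i^\circ$ with $\zeta_i^\circ+\lambda\delta_i$, use
the convexity of $W_i$, and let $\lambda\downarrow0$.

\emph{Step 2: running effort.} Since $a-a^\circ=\delta-\Pi A\xi$,
\eqref{eq:xi} gives
\begin{align}
 \|a\|^2-\|a^\circ\|^2
 &=\|\delta-\Pi A\xi\|^2+2\ip{a^\circ}{\delta}-2\ip{a^\circ}{\Pi A\xi}\notag\\
 &\ge(1-Ch)\|\delta\|^2+2\ip{\hat a}{\delta}
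 -C\big(\|X^\circ-x\|+h\|a^\circ\|\big)\|\delta\| .\label{eq:running}
\end{align}

\emph{Step 3: terminal value.} For $k\in U$, put
$\epsilon_k=\sum_l\rho^{d(k,l)}|y_l^\circ-\hat x_l^k|$. Move from $y^\circ$ to
$y$ in two stages. First change all coordinates outside $S$. By convexity, the
increment of $V$ is at least $\sum_{k\notin S}\partial_kV(y^\circ)v_k$. Then
change the coordinates $i\in S$ one at a time. By
Theorem~\ref{thm:structure}(i), each increment differs from
$W_i(y_i)-W_i(y_i^\circ)$ by at most
\[
 C|v_i|\Big(\epsilon_i+\sum_l\rho^{d(i,l)}|v_l|\Big).
\]
By the Schur test, these errors add up to at most
$C|v||\epsilon|+C\Gamma|v|^2$.

To handle the first stage, write $v=\int\delta\,dt+\int A^0\xi\,dt$. The
second integral has norm at most $Ch^{3/2}\|\delta\|$. Both parts of
Theorem~\ref{thm:structure}(ii) then give
\[
 \Big|\sum_{k\notin S}\partial_kV(y^\circ)v_k
 -\sum_{k\in U\setminus S}\partial_kV(\hat x^k)\int_s^{s'}\delta_k\,dt\Big|
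 \le C\big(\sqrt h\,|\epsilon|+h^{3/2}V(y^\circ)^{1/2}\big)\|\delta\| .
\]
Combining the two stages with~\eqref{eq:xi}, we get
\begin{equation}\label{eq:terminal}
 V(y)-V(y^\circ)\ge H-C\Gamma h\|\delta\|^2
 -C\big(\sqrt h\,|\epsilon|+h^{3/2}V(y^\circ)^{1/2}\big)\|\delta\| .
\end{equation}
By Young's inequality, this also shows that $\EE V(y^\circ)<\infty$.

\emph{Step 4: loss over one period.} Add~\eqref{eq:running}
and~\eqref{eq:terminal}, take expectations, and use~\eqref{eq:localopt}. For
small $\Delta_0$, the coefficient of $\|\delta\|^2$ is at least $1/2$.
Minimizing over the value of $\|\delta\|$ and applying~\eqref{eq:dp} yields
\begin{equation}\label{eq:one}
 \EE\big[\|a^\circ\|^2+V(y^\circ)\big]\le V(s,x)
 +C\,\EE\big[\|X^\circ-x\|^2+h^2\|a^\circ\|^2+h|\epsilon|^2+h^3V(y^\circ)\big].
\end{equation}
For $t\in[s,s']$, Gr\"onwall's inequality in~\eqref{eq:sys} gives
\begin{equation}\label{eq:incr}
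 \EE|X^\circ(t)-x|^2\le
 C\big(\nu_j+h\|p\|^2+h\,\EE\|a^\circ\|^2+h^2|x|^2\big).
\end{equation}
Also $|\epsilon|\le\Gamma|y^\circ-x|+\varepsilon_j$. Substituting both bounds
in~\eqref{eq:one}, we obtain
\begin{equation}\label{eq:period}
 (1-C\Gamma^2h^2)\,\EE\|a^\circ\|^2+(1-Ch^3)\,\EE V(y^\circ)
 \le V(s,x)+R_j,
\end{equation}
where $R_j=C\Gamma^2\big(h\nu_j+h^2\|p\|^2+h^3|x|^2\big)+Ch\varepsilon_j^2$.

\emph{Step 5: summation.} Now remove the conditioning, and take $\Delta_0$
small enough that both coefficients on the left of~\eqref{eq:period} are at
least $1/2$. By induction on $j$, the controller is defined and safe on
$[0,T]$, and $J^\circ=J(a^\circ)$ and all
$\bar V_j=\EE V(t_j,X^\circ(t_j))$ are finite. Let $R=\sum_j\EE R_j$. The
cubes of the period lengths add up to at most $T\Delta^2$. Summing
\eqref{eq:period} over the first $j$ periods therefore gives
\[
 (1-C\Gamma^2\Delta^2)\,\EE\int_0^{t_j}|a^\circ|^2dt+\bar V_j
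 \le J^*+R+C\Delta^2\max_i\bar V_i .
\]
For small $\Delta_0$ this implies $\max_i\bar V_i\le2(J^*+R)$. Taking $j=K$,
\begin{equation}\label{eq:sum}
 (1-C\Gamma^2\Delta^2)J^\circ\le(1+C\Delta^2)(J^*+R).
\end{equation}
Finally, \eqref{eq:sys} gives
\begin{equation}\label{eq:state}
 \sup_t\EE|X^\circ(t)|^2\le C(Q+J^\circ),
\end{equation}
so $R\le C\Gamma^2\Delta\nu+C\Gamma^2\Delta^2(Q+J^\circ)+C\mathcal E$. Insert
this in~\eqref{eq:sum}, write $J^\circ=J^*+(J^\circ-J^*)$, and use $J^*\le Q$.
For small $\Delta_0$, the multiples of $J^\circ-J^*$ can be absorbed on the
left, which proves~\eqref{eq:main}.
\end{proof}

\section{Controller decentralization through regions}

We now limit the reach of the bottom layer. Divide the controlled buses into
groups, and give each group a region that contains all coordinates within
distance $r$ of its members. Regions may overlap. A \emph{regional estimate}
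$\hat x^k$ is zero outside the region of $k$. Inside, it equals either the
current sample $X^\circ(t_j)$ or the previous one $X^\circ(t_{j-1})$, with
$t_{-1}=0$. The second choice leaves a full period for communication and
computation. Define
\[
 \Gamma_r=\max_k\sum_{l:\,d(k,l)>r}\rho^{d(k,l)} .
\]

\begin{proposition}\longthmtitle{Regional coordination with size-independent
constants}\label{prop:regions}
Let Assumption~\ref{as:noise} hold and $x_0\in\XX$, and use regional
estimates. If $\Gamma\Delta$ and $\Gamma_r$ are below a positive threshold
that depends only on $L$ and $T$, then the controller is safe and
\begin{equation}\label{eq:reg}
 J(a^\circ)-J^*\le
 C\big(\Gamma^2\Delta\,\nu+(\Gamma^2\Delta^2+\Gamma_r^2)\,Q\big).
\end{equation}
Suppose in particular that, for all $u\ge0$, at most $\beta_0(1+u)^{\beta_1}$
coordinates lie within distance $u$ of any bus. Then there is $C'$, depending
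only on $L,T,\beta_0,\beta_1$, such that for $\Delta\le1/C'$ and $r\ge C'$,
\begin{equation}\label{eq:poly}
 J(a^\circ)-J^*\le C'\big(\Delta\,\nu+(\Delta^2+\rho^{\,r})\,Q\big).
\end{equation}
\end{proposition}
\begin{proof}
Regional estimates lie in $\XX$, since $\XX$ is a product that contains the
origin. By the Schur test,
\[
 \varepsilon_j\le\Gamma_r|X^\circ(t_j)|
 +\Gamma|X^\circ(t_j)-X^\circ(t_{j-1})| .
\]
Hence~\eqref{eq:incr} and~\eqref{eq:state} give
$\mathcal E\le C\Gamma^2\Delta\nu+C(\Gamma^2\Delta^2+\Gamma_r^2)(Q+J^\circ)$.
Insert this in~\eqref{eq:main} and absorb $J^\circ-J^*$ as before to
get~\eqref{eq:reg}. Under the growth condition, both $\Gamma$ and
$\rho^{-r/2}\Gamma_r$ are at most
$\beta_0\sum_{u\ge0}(1+u)^{\beta_1}\rho^{u/2}$. This gives~\eqref{eq:poly}.
\end{proof}

For a family of such networks with $Q=O(n)$, the excess effort per bus is thus
$O(\Delta+\rho^{\,r})$. A tolerance $\epsilon$ per bus is met with a period of
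order $\epsilon$ and a radius of order $\log(1/\epsilon)$, whatever the number
of buses.

\section{Optimality of the sampling rate}

With exact samples at $K$ equally spaced times, Theorem~\ref{thm:main} gives
an excess effort of $O(1/K)$. The next result shows that no other controller
with double-layered information, and no other predetermined sampling sequence,
improves this order in general.

\begin{theorem}\longthmtitle{Lower bound for every sampling sequence}
\label{thm:lower}
Consider any network~\eqref{eq:model} with $S\ne\emptyset$ and a coordinate
$k\in U\setminus S$. Let $x_0=0$, $p=0$ and $N=\sigma e_kB$, where $\sigma>0$
and $B$ is a standard Brownian motion. There is $c_*>0$, depending only on
these data, such that for all deterministic times $0=t_0<\dots<t_K=T$,
\[
 J(a)-J^*\ge c_*/K
\]
for every safe control whose component $a_k(t)$ is $\FF_{t_j}$-measurable on
each $[t_j,t_{j+1})$. The other components may use the full state in real
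time.
\end{theorem}
\begin{proof}
We first check that $J^*>0$. For $i\in S$, the entry $[A^{2d(i,k)}]_{ik}$ is a
sum of positive terms, one for each shortest path between the two buses. So
$[e^{At}]_{ik}$ is a nonzero analytic function of $t$. Under $a=0$, $X_i(T)$
is then Gaussian with positive variance, and this control is not safe.

Let $G(t)=\Pi Ae^{A^0t}e_k$ for $t\ge0$, and $G(t)=0$ for $t<0$. No frequency
appears in the equation of another, so $G(0)=0$ and $G$ is Lipschitz on
$(-\infty,T]$. By~\eqref{eq:net} and~\eqref{eq:T}, every control has the form
\[
 a=\TT_A\zeta+a^0,\qquad a^0(t)=-\sigma\int_0^tG(t-s)\,dB(s).
\]
The choice $\zeta=0$ keeps all targeted frequencies at zero, so $a^0$ is safe.
The component $\zeta_k$ has no effect on safety. Applying~\eqref{eq:vi} to
$a^0$ and to arbitrary adapted changes of $\zeta_k$ gives, for almost every
$t$,
\begin{equation}\label{eq:foc}
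 J^*\le\EE\ip{a^*}{a^0},\qquad
 a_k^*(t)=\EE\Big[\int_0^TG(r-t)^{\top}a^*(r)\,dr\,\Big|\,\FF_t\Big].
\end{equation}

Projecting $a^*(r)$ onto the Wiener integrals yields a deterministic kernel
$\varphi\in L^2([0,T]^2)$ such that
$\EE[a^*(r)\int g\,dB]=\int\varphi(r,s)g(s)\,ds$ for all $g\in L^2[0,T]$. Put
\[
 \mu(t,s)=\int_0^TG(r-t)^{\top}\varphi(r,s)\,dr .
\]
For almost every $s$, the function $\mu(\cdot,s)$ is Lipschitz. The first
relation in~\eqref{eq:foc} reads $0<J^*\le-\sigma\int_0^T\mu(s,s)\,ds$.
Consequently, there are $\beta,\tau>0$ and a set $Z\subseteq(0,T)$ of measure
$\ell>0$ such that $|\mu(t,s)|\ge\beta$ whenever $s\in Z$ and
$s\le t\le\min\{s+\tau,T\}$. None of these depends on the sampling times.

Let $t\in[t_j,t_{j+1})$, and let $g$ be supported on $(t_j,t]$. The variable
$a_k(t)$ is uncorrelated with $\int g\,dB$. On the other hand, the second
relation in~\eqref{eq:foc} gives
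$\EE[a_k^*(t)\int g\,dB]=\int\mu(t,s)g(s)\,ds$. By the Cauchy--Schwarz
inequality,
\[
 \EE\big(a_k(t)-a_k^*(t)\big)^2\ge\int_{t_j}^t\mu(t,s)^2\,ds .
\]
Let $s^+$ be the first sampling time after $s$. Since~\eqref{eq:vi} implies
$J(a)-J^*\ge\EE\|a-a^*\|^2$, we obtain
\[
 J(a)-J^*\ge\int_0^T\!\!\int_s^{s^+}\mu(t,s)^2\,dt\,ds
 \ge\beta^2\int_Z\min\{s^+-s,\tau\}\,ds .
\]
The times $s$ with $s^+-s<\ell/(2K)$ have measure at most $\ell/2$. The right
side is therefore at least $\beta^2(\ell/2)\min\{\ell/2,\tau\}/K$.
\end{proof}

\section{Conclusions}

For linearized networks on a finite horizon, we have shown that sampled
regional coordination combined with local real-time action approaches the
centralized stochastic optimum under almost sure frequency constraints. The
loss is linear in the sampling period, and this order is attained on the
instances of Theorem~\ref{thm:lower}. The underlying reason is that the
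singular dependence of the optimal cost on a targeted frequency stays at that
bus, while all interactions are bounded and decay with distance.

Several questions remain open. Our constants come from Gr\"onwall estimates
and deteriorate with the horizon, and we make no claim about stability beyond
it. The offline design requires the value function of the full network. Input
limits and nonlinear power flows are not covered: the former break the
exchange argument, and the latter break convexity.

\end{document}
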